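\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\FDP}{\mathsf{FDP}}
\newcommand{\FDR}{\mathsf{FDR}}
\newcommand{\Sc}{S^{\mathsf c}}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\bT}{\bm T}
\newcommand{\bX}{\bm X}
\newcommand{\bU}{\bm U}
\newcommand{\bH}{\bm H}
\newcommand{\bR}{\bm R}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\bu}{\bm u}
\newcommand{\bxi}{\bm\xi}

\title{FDR Control for Deep Feature Selection\\ with Correlated Features: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
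\allowdisplaybreaks

\begin{document}

\begin{abstract}
Sawaya (2025) selects features by comparing the input gradients of two independently trained neural networks, and proves asymptotic control of the false discovery rate (FDR) for rotationally invariant designs. We prove that the same procedure remains valid when the design also has a stationary Gaussian component with unknown covariance. Our bounds are nonasymptotic and do not depend on the depth, the width, the loss, the link function, or the training time.

Let $n$ be the number of features, $m$ the sample size of each fit, and $r$ the number of runs of consecutive null features. For a fixed short-range covariance, such as AR(1), the FDR is asymptotically controlled under the original signal condition if $(r+\log n)(m+n)=o(n^2)$. Conversely, if the covariance is not white and $rm/n^2\to\infty$, gradient descent on a linear model can bring the false discovery proportion arbitrarily close to one. The threshold is therefore $rm\asymp n^2$ whenever $m\ge n$ and $r\ge\log n$. When the correlated component is absent, our growth condition is vacuous and the original theorem is recovered.
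\end{abstract}

\maketitle

\section{Introduction}

A trained neural network ranks its inputs through its gradients. To turn this ranking into a list of discoveries with a bound on the false discovery rate (FDR) \cite{BH}, one must know how the gradients of irrelevant features are distributed. That is difficult, because very little is known about the outcome of training a deep network.

Sawaya \cite{Sawaya} overcame this difficulty by symmetry. If the first layer is dense, stochastic gradient descent (SGD) commutes with rotations of the input. If the design is also invariant under the rotations that fix the signal directions, the null gradients are spherically distributed, and data splitting controls the FDR asymptotically \cite[Theorem 2]{Sawaya}. Such invariance forces the null features to be uncorrelated with each other and with the relevant features. It fails for an AR(1) design. Appendix C of \cite{Sawaya} reports simulations in which the procedure nevertheless works for AR(1) features, and the theory for correlated features is left open there.

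We develop this theory for stationary correlations, without changing the procedure. In particular, no covariance is estimated. Our \textbf{main contributions} are as follows.
\begin{itemize}
\item \emph{Normality without invariance.} We identify a length $\ell$, of order $1+m/n$ for a fixed covariance, with the following property. The gradients of the features that lie much farther than $\ell$ from every relevant feature have an approximately Gaussian empirical distribution (Theorem~\ref{thm:normal}).

\item \emph{FDR control under correlation.} The FDR guarantee holds if $\ell(r+\log n)=o(n)$, where $r$ counts the runs of null features (Theorem~\ref{thm:FDR}). The case $\ell=0$ contains \cite[Theorem 2]{Sawaya}. For an arbitrary arrangement of the relevant features, we control the false discoveries at distance much larger than $\ell$ from them.

\item \emph{A matching failure result.} For every short-range stationary covariance that is not white, the guarantee can fail once $rm\gg n^2$ (Theorem~\ref{thm:fail}). Thus a larger sample can destroy FDR control.

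\item \emph{Uniformity over training.} The constants in Theorems~\ref{thm:normal} and~\ref{thm:FDR} are universal. Training may be arbitrarily long and may be stopped by monitoring a loss.
\end{itemize}

The correlated component must be Gaussian and stationary on the null features. As in \cite{Sawaya}, the guarantee is informative only when there are many discoveries, and it says nothing about power.

\subsection{Related works}

\subsubsection{FDR control in feature selection}
Mirror statistics from data splitting are due to Dai, Lin, Xing and Liu \cite{Dai1,Dai2}, building on the threshold of Barber and Cand\`es \cite{BC}. The general theory, including its recent extension \cite{Guo}, assumes that the null statistics are symmetric and weakly dependent. Zhang \cite{Zhang} shows that mirror thresholds can fail badly for dependent scores, for instance under a common factor. Our task is to derive the required balance of signs for an arbitrary trained network. Our counterexample has a different mechanism from those of \cite{Zhang}: the design has no common factor, and training carries the signal to distant null features.

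Model-X knockoffs \cite{Candes} give exact FDR control for a known design distribution. Huang and Janson \cite{HJ} allow an unknown Gaussian covariance if the sample size exceeds twice the dimension, or if a suitable sparse graph for the precision matrix is known. These methods place no condition on the arrangement of the signals, but they require synthetic features constructed from a model of the design. The procedure studied here uses no such model, and does not even use the order of the features.

\subsubsection{Inference via neural networks}
Networks have been combined with knockoffs in \cite{Lu}. Wen, Ren and Zou \cite{Wen} obtain asymptotic FDR control without a design model, provided that the fitted predictor converges to the optimal one. Du, Li, Gu and Feng \cite{Du} prove selection consistency for a score-based estimator that avoids gradient training. Precise descriptions of gradient descent iterates are available under regularity conditions on the model and the dynamics \cite{HanI,Han}. We assume neither convergence nor stability of training. For the logistic maximum likelihood estimator, a general covariance can be removed by a linear change of variables \cite{Zhao}. That argument does not apply to SGD, which is only orthogonally equivariant.

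\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and assume $n\ge3$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_*$ the nuclear norm. The standard normal distribution function is $\Phi$. The letter $C$ denotes a constant that may change between occurrences. It is universal except in Appendix~\ref{app:fail}.

\section{Problem formulation}

The data consist of two blocks with $m$ rows each. We write $(\bm y,\bX)\in\R^m\times\R^{m\times n}$ for a generic block, with rows $\bm x_i^\top$. The response depends on the design only through the columns in a set $S\subset[n]$:
\begin{equation}\label{eq:model}
\bm y=g(\bX_S,\bm\varepsilon),
\end{equation}
where $g$ is measurable and $\bm\varepsilon$ is noise. The features in $\Sc=[n]\setminus S$ are \emph{null}, and we assume that there is at least one. The multi-index model $y_i=g(\bm B^\top\bm x_i,\varepsilon_i)$ of \cite{Sawaya} is the case in which $S$ indexes the nonzero rows of $\bm B$.

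Let $r$ be the number of maximal runs of consecutive indices in $\Sc$. For an integer $w\ge0$ and a selected set $\hat S$, put
\[
\Sc_w=\{j\in[n]:|j-k|>w\text{ for all }k\in S\},\qquad
\FDP_w=\frac{|\hat S\cap\Sc_w|}{|\hat S|\vee1}.
\]
The usual error measures are $\FDP=\FDP_0$ and $\FDR=\E[\FDP]$.

A network $f_{\mathcal W}$ is trained on the block. Its \emph{input sensitivity} is
\[
\bxi(\bX,\bm y)=\sum_{i=1}^m\nabla_{\bm x}f_{\mathcal W}(\bm x_i)\in\R^n,
\]
evaluated at the final parameters. This vector also depends on the training randomness.

\section{Theoretical background}

Let $\mathcal O_0$ be the group of orthogonal $n\times n$ matrices that fix the coordinate vector $\bm e_j$ for each $j\in S$.

\begin{assumption}[Design]\label{as:design}
We have $\bX=\bm A\bm G+\bm Z$, with $\bm A\in\R^{m\times m}$ and $\bm G,\bm Z\in\R^{m\times n}$, where:
\begin{enumerate}
\item[(i)] $\bm G$, $(\bm A,\bm Z)$ and $\bm\varepsilon$ are independent;
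\item[(ii)] $(\bm A,\bm Z\bU)$ has the law of $(\bm A,\bm Z)$ for every $\bU\in\mathcal O_0$;
\item[(iii)] the rows of $\bm G$ are independent $\mathcal N(\bm0,\bS)$ vectors with $\bS\succ0$, and there is an even sequence $(\gamma_h)$ such that $\Sigma_{jk}=\gamma_{j-k}$ whenever $j$ or $k$ is null.
\end{enumerate}
\end{assumption}

The matrix $\bm A$ allows dependent rows, heavy tails and low rank. Null features may be correlated with relevant ones. Our bounds depend on the correlation only through
\begin{equation}\label{eq:ell}
\Gamma=\frac{\sum_{|h|<n}|h||\gamma_h|}{\lambda_{\min}(\bS)},\qquad
\ell=\Gamma+\Gamma^2\frac mn .
\end{equation}

\begin{example}[Invariant designs]\label{ex:ROI}
Assumption 1 of \cite{Sawaya} requires $\bX\bU$ to have the law of $\bX$ for all orthogonal $\bU$ with $\bU\bm B=\bm B$. Every $\bU\in\mathcal O_0$ fixes $\bm B$. Hence we may take $\bm A=\bm0$, $\bm Z=\bX$ and $\bS=\bm I$, which gives $\ell=0$.
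\end{example}

\begin{example}[Stationary designs]\label{ex:stat}
Take $\bm A=\bm I$, $\bm Z=\bm0$ and $\bS=(\gamma_{j-k})$, for a fixed even sequence with
\begin{equation}\label{eq:short}
\sum_{h\in\mathbb Z}|h||\gamma_h|<\infty,\qquad
s(\omega):=\sum_{h\in\mathbb Z}\gamma_he^{\mathrm ih\omega}>0\quad(\omega\in\R).
\end{equation}
The spectrum of $\bS$ lies in $[\min s,\max s]$, so $\ell=O(1+m/n)$. All causal and invertible Gaussian ARMA processes are of this type. For AR(1), $\gamma_h=\rho^{|h|}$ and $\Gamma\le4|\rho|/(1-|\rho|)^3$.
\end{example}

\begin{assumption}[Network and training]\label{as:train}
The network has the form $f_{\mathcal W}(\bm x)=F_{\mathcal W'}(\bm W_1^\top\bm x)$, with $\mathcal W=(\bm W_1,\mathcal W')$. The initial $\bm W_1$ has a left-orthogonally invariant law. It is independent of all other training randomness (the initial $\mathcal W'$, mini-batches and dropout masks), and all training randomness is independent of $(\bm A,\bm G,\bm Z,\bm\varepsilon)$. Training uses SGD on a loss $\mathcal L(y_i,f_{\mathcal W}(\bm x_i))$, possibly with momentum and weight decay. The learning rates and the finite stopping time may depend on losses observed so far on rows of the block, including held-out rows.
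\end{assumption}

As in \cite{Sawaya}, derivatives are computed by the chain rule with a fixed convention at nonsmooth points, and all computed quantities are assumed finite and measurable. We use Assumption~\ref{as:train} only through the next property, which comes from the proof of \cite[Proposition 1]{Sawaya}.

\begin{proposition}\label{prop:equiv}
Under Assumption~\ref{as:train}, for fixed $(\bX,\bm y)$ and orthogonal $\bU$, the vectors $\bxi(\bX\bU^\top,\bm y)$ and $\bU\bxi(\bX,\bm y)$ have the same law.
\end{proposition}

Our first result shows that this property alone forces Gaussian behavior away from $S$. Define
\[
\vartheta_w=\frac{\ell}{w+1}+\frac{1+\ell\log n}{n}.
\]

\begin{theorem}\label{thm:normal}
Let Assumptions~\ref{as:design} and~\ref{as:train} hold, and let $w\ge0$ be an integer. There is a random scale $\sigma$, almost surely positive on $\mathcal E=\{\bxi_{\Sc}\ne\bm0\}$, such that every deterministic set $I\subset\Sc_w$ satisfies
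\[
\E\Big[\one_{\mathcal E}\sup_{x\in\R}\big|\#\{j\in I:\xi_j\le\sigma x\}-|I|\Phi(x)\big|\Big]\le Cn\,\vartheta_w^{1/12}.
\]
\end{theorem}

The proof obtains a Stein identity from infinitesimal rotations, a device of Stein developed in \cite{CM}. Since the design is not invariant, a rotation with generator $\bm\Omega$ produces an error governed by $\bm\Omega\bS-\bS\bm\Omega$. This error is too large if the rotation is used directly. We add to the generator about $D$ of its translates, with slowly varying weights, in the spirit of the Mermin--Wagner argument \cite{MW}. The main terms of the identity, which have order $n$, change by only $O(D)$, whereas the error becomes $o(n)$ once $D\gg\ell$ and $\ell\log n\ll n$. A second use of the identity shows that the sensitivities near $S$ cannot spoil this estimate.

\section{Methodology}

We recall the procedure of \cite[Algorithm 1]{Sawaya}. Its inputs are a level $\alpha\in(0,1)$ and a function $\psi:[0,\infty)^2\to[0,\infty)$.
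\begin{enumerate}
\item Train one network on each block, and compute the sensitivities $(\xi_{j1})_j$ and $(\xi_{j2})_j$.
\item Form $M_j=\operatorname{sign}(\xi_{j1}\xi_{j2})\,\psi(|\xi_{j1}|,|\xi_{j2}|)$.
\item Return $\hat S=\{j:M_j>\tau_\alpha\}$, where
\[
\tau_\alpha=\min\Big\{u\ge0:\frac{\#\{j:M_j<-u\}}{\#\{j:M_j>u\}\vee1}\le\alpha\Big\}.
\]
\end{enumerate}

\begin{assumption}\label{as:split}
The two blocks, together with their training randomness, are independent. The function $\psi$ is measurable and nondecreasing in each argument.
\end{assumption}

The asymptotic statement also needs enough discoveries. Alternative (ii) below is Assumption 7 of \cite{Sawaya}.

\begin{assumption}\label{as:signal}
One of the following holds as $n\to\infty$.
\begin{enumerate}
\item[(i)] For some $c>0$, $\pr(0<|\hat S|<cn)\to0$.
\item[(ii)] Let $S^+(u)$ and $S^-(u)$ count the $j\in S$ with $M_j>u$ and $M_j<-u$, respectively, and let $S^\pm=S^++S^-$. There are $c,\theta,\rho\in(0,1)$ with
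\begin{equation}\label{eq:feas}
(\alpha\rho-(1-\rho))\theta>(1-\alpha)(1-\theta)/2
\end{equation}
such that, with probability tending to one, $S^\pm(u_*)\ge\theta\lfloor cn\rfloor$ and $S^+(u)\ge\rho S^\pm(u)$ for all $u\in[0,u_*]$. Here $u_*$ is the $\lfloor cn\rfloor$-th largest $|M_j|$.
\end{enumerate}
\end{assumption}

\begin{theorem}[FDR control]\label{thm:FDR}
Let each block satisfy Assumptions~\ref{as:design} and~\ref{as:train}, and let Assumption~\ref{as:split} hold.
\begin{enumerate}
\item[(a)] For all integers $w\ge0$ and $k\ge1$,
\[
\E[\FDP_w]\le\alpha+\pr(0<|\hat S|<k)+C\,\frac nk\,\vartheta_w^{1/24}.
\]
\item[(b)] For every integer $k\ge1$,
\[
\FDR\le\alpha+\pr(0<|\hat S|<k)+C\,\frac nk\Big(\frac{1+\ell(r+\log n)}{n}\Big)^{1/48}.
\]
\item[(c)] If Assumption~\ref{as:signal} holds and $\ell(r+\log n)=o(n)$, then
\[
\FDP\le\alpha+o_{\mathsf p}(1)\qquad\text{and}\qquad\limsup_{n\to\infty}\FDR\le\alpha.
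\]
\end{enumerate}
\end{theorem}

By Example~\ref{ex:ROI}, part (c) contains \cite[Theorem 2]{Sawaya}. It does not need that theorem's conditions on the latent dimension, the limiting null fraction, the nondegeneracy of $\bxi$, or the homogeneity of $\psi$. In Example~\ref{ex:stat} it applies whenever
\[
(r+\log n)(m+n)=o(n^2).
\]
For $m=O(n)$ this only asks that $r=o(n)$. The AR(1) model simulated in \cite[Appendix C]{Sawaya} has $r=1$, so the growth condition there is $m=o(n^2/\log n)$. Part (a) needs no condition on $S$. For example, if $m=O(n)$ in Example~\ref{ex:stat} and Assumption~\ref{as:signal}(i) holds, then $\limsup\E[\FDP_w]\le\alpha$ for every sequence $w\to\infty$. We have not tried to optimize the exponents.

The upper limit on the sample size cannot be removed.

\begin{theorem}[Failure above the threshold]\label{thm:fail}
Consider two independent blocks with the design of Example~\ref{ex:stat}, where $s$ is not constant. Fix $\alpha,\delta\in(0,1)$, and let the integers $2\le r_n\le n$ satisfy $r_nm/n^2\to\infty$. For all large $n$ there are a vector $\bm\beta$ whose zeros form at most $r_n$ runs, two positive learning rates, and a deterministic number of updates with the following property.

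Let $\bm y=\bX\bm\beta$ and $\psi=\min$. Fit the linear model by full-batch gradient descent on the squared loss, starting from zero and alternating the two learning rates. Then Assumptions~\ref{as:design}--\ref{as:split} and both alternatives of Assumption~\ref{as:signal} hold, but
\[
\pr(\FDP\ge1-\delta)\to1 .
\]
\end{theorem}

Fix such a covariance, and suppose that $m\ge n$ and $r_n\ge\log n$. Theorems~\ref{thm:FDR} and~\ref{thm:fail} show that the guarantee holds for all networks and all supports with at most $r_n$ null runs when $r_nm/n^2\to0$, and that it does not when $r_nm/n^2\to\infty$. In the counterexample, gradient descent acts as a narrow band-pass filter. Both fits extend the same oscillation from $S$ into the null features, and the mirror statistics read this agreement as signal.

\section{Discussion}

\emph{Summary of contributions.} Rotational invariance of the design is not needed for gradient-based feature selection. Under a fixed stationary correlation, equivariance of training limits the spread of the signal to about $1+m/n$ positions, however long the network is trained. This gives FDR control up to a threshold that is already attained by linear regression.

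\emph{Limitations and future directions.} Our results leave open the critical case $rm\asymp n^2$, and a logarithmic gap when $r\ll\log n$. The error bounds are too weak for very sparse signals. Coordinatewise optimizers such as Adam are not covered, since they are not orthogonally equivariant. The proof averages over one-dimensional translations, so nonstationary covariances and random fields on higher-dimensional lattices need further ideas.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:equiv}}
We repeat the coupling of \cite{Sawaya}. Run the algorithm on $(\bX,\bm y)$ from $(\bm W_1,\mathcal W')$, and on $(\bX\bU^\top,\bm y)$ from $(\bU\bm W_1,\mathcal W')$, with the same remaining randomness. Since $(\bU\bm W_1)^\top\bU\bm x_i=\bm W_1^\top\bm x_i$, the runs have the same losses and the same gradients in $\mathcal W'$. Their gradients in $\bm W_1$ differ by the left factor $\bU$. The updates are linear in the gradients, momenta and weights, so this relation persists by induction. In particular, the runs choose the same learning rates and stop together. The sensitivity $\bm W_1\sum_i\nabla F_{\mathcal W'}(\bm W_1^\top\bm x_i)$ is then multiplied by $\bU$. Finally, replacing the initial $\bm W_1$ by $\bU\bm W_1$ does not change the law of the training randomness. \qed

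\subsection{Proof of Theorem~\ref{thm:normal}}
On $\mathcal E$, let $\bu\in\R^n$ be $\bxi_{\Sc}/\|\bxi_{\Sc}\|$, padded with zeros on $S$. Off $\mathcal E$, let $\bu$ be an independent uniform unit vector supported on $\Sc$. Let $\bm g_i^\top$ be the rows of $\bm G$, and put
\[
\bm v_i=\bS^{-1}\bm g_i,\qquad \bm\Xi=\sum_{i=1}^m(\bm v_i\bm v_i^\top-\bS^{-1}).
\]

\begin{lemma}[Rotation identity]\label{lem:rot}
If $\bm\Omega$ is antisymmetric and supported on $\Sc\times\Sc$, and $\varphi\in C^1(\R^n)$, then
\[
\E[\nabla\varphi(\bu)^\top\bm\Omega\bu]=\tfrac12\E\big[\varphi(\bu)\tr\big((\bm\Omega\bS-\bS\bm\Omega)\bm\Xi\big)\big].
\]
\end{lemma}

\begin{proof}
Fix a value $\bm G_0$ of $\bm G$ and a matrix $\bU\in\mathcal O_0$. We have $\bm A\bm G_0\bU^\top+\bm Z=(\bm A\bm G_0+\bm Z\bU)\bU^\top$, and multiplication by $\bU^\top$ leaves the columns in $S$ unchanged. By \eqref{eq:model}, Assumption~\ref{as:design} and Proposition~\ref{prop:equiv}, the law of $\bu$ given $\bm G=\bm G_0\bU^\top$ is therefore the law of $\bU\bu$ given $\bm G=\bm G_0$. With $p$ the density of $\bm G$, a change of variables gives
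\[
\E[\varphi(\bU\bu)]=\E\big[\varphi(\bu)\,p(\bm G\bU)/p(\bm G)\big].
\]
Take $\bU=e^{t\bm\Omega}$ and differentiate at $t=0$. This is allowed because $\|\bu\|=1$ and $p$ is Gaussian. The derivative of $\log p(\bm Ge^{t\bm\Omega})$ at zero is
\[
\tfrac12\sum_i\bm g_i^\top(\bS^{-1}\bm\Omega-\bm\Omega\bS^{-1})\bm g_i
=\tfrac12\sum_i\bm v_i^\top(\bm\Omega\bS-\bS\bm\Omega)\bm v_i .
\]
Centering does not change this expression, since $\tr((\bm\Omega\bS-\bS\bm\Omega)\bS^{-1})=0$.
\end{proof}

Embed $\R^n$ in $\ell^2(\mathbb Z)$ by padding with zeros. Let $\bT$ be the shift $\bT\bm e_j=\bm e_{j+1}$, and put $\tilde\bS=\sum_{|h|<n}\gamma_h\bT^h$. For an integer $1\le D\le n$ and $t\in\mathbb Z$, define
\[
\lambda_t=(1-|t|/D)_+,\qquad \pi_t=\frac{\lambda_t^2}{\sum_{t'}\lambda_{t'}^2},\qquad
\kappa_t=\sum_{t'>|t|-D}\pi_{t'} .
\]
Direct computation gives $\sum_t\lambda_t^2\ge2D/3$ and
\begin{equation}\label{eq:kappa}
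\kappa_0=1,\quad \kappa_t=0\ \ (|t|>2D-2),\quad \sum_t\kappa_t=2D-1,\quad
\kappa_{t-1}-\kappa_t=\pi_{t-D}-\pi_{t+D-1}.
\end{equation}
Set $\bm Y=\sum_t\kappa_t\bT^{-t}\bm\Xi\bT^t$ and $\bm Q_D=\bm Y\tilde\bS-\tilde\bS\bm Y$.

\begin{lemma}[The averaged error]\label{lem:Q}
Let $d_D=n/D+\log n$. For a universal constant $C_0$,
\[
\E\|\bm Q_D\|\le q_D:=C_0\Gamma\big(\sqrt{md_D}+d_D\big).
\]
\end{lemma}

\begin{proof}
Telescoping gives $\|\bm Y\bT^h-\bT^h\bm Y\|\le|h|\,\|\bT^{-1}\bm Y\bT-\bm Y\|$. By the last identity in \eqref{eq:kappa},
\begin{equation}\label{eq:Q1}
\|\bm Q_D\|\le\Big(\sum_{|h|<n}|h||\gamma_h|\Big)\frac3D\Big\|\sum_t\lambda_t^2\,\bT^t\bm\Xi\bT^{-t}\Big\|.
\end{equation}
Let $\bm F_\omega=\sum_t\lambda_te^{\mathrm it\omega}\bT^t$. Its Fourier multiplier is a translate of the Fej\'er kernel, so $0\preceq\bm F_\omega\preceq D\bm I$. Write $\operatorname{avg}$ for the average over the $2D$ frequencies $\omega=\pi k/D$, $0\le k<2D$. Then
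\[
\operatorname{avg}\bm F_\omega=\bm I,\qquad
\operatorname{avg}\bm F_\omega\bm\Xi\bm F_\omega=\sum_t\lambda_t^2\,\bT^t\bm\Xi\bT^{-t}.
\]
Since $|\bm x^*\bm F_\omega\bm\Xi\bm F_\omega\bm x|\le\|\bm F_\omega^{1/2}\bm\Xi\bm F_\omega^{1/2}\|\,\bm x^*\bm F_\omega\bm x$, the last norm in \eqref{eq:Q1} is at most $\max_\omega\|\bm F_\omega^{1/2}\bm\Xi\bm F_\omega^{1/2}\|$.

The real operator $\bm\Psi_\omega=\bm F_\omega+\bm F_{-\omega}$ dominates $\bm F_\omega$. Hence $\bm F_\omega^{1/2}$ is a contraction times $\bm\Psi_\omega^{1/2}$, and it suffices to bound $\|\bm\Psi_\omega^{1/2}\bm\Xi\bm\Psi_\omega^{1/2}\|$. We use the following inequality of Koltchinskii and Lounici \cite{KL}. If $\bm w_1,\dots,\bm w_m$ are independent centered Gaussian vectors whose common covariance $\bm V$ satisfies $\|\bm V\|\le a$ and $\tr\bm V\le ab$, then for $x\ge1$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:KL}
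\Big\|\sum_i(\bm w_i\bm w_i^\top-\bm V)\Big\|\le Ca\big(\sqrt{m(b+x)}+b+x\big).
\end{equation}
Take $\bm w_i=\bm\Psi_\omega^{1/2}\bm v_i$. The operator $\bm\Psi_\omega$ has norm at most $2D$ and diagonal entries $2$, so we may take $a=2D/\lambda_{\min}(\bS)$ and $b=n/D$. A union bound over the $2D\le2n$ frequencies and integration in $x$ finish the proof.
\end{proof}

From now on $D=2^k\le n$ with $k\ge0$. Put $\mathcal C_{-1}=\Sc$ and, for $0\le i\le k$,
\[
D_i=2^i,\qquad
\mathcal C_i=\{j:j+t\in\mathcal C_{i-1}\text{ whenever }|t|\le2D_i-2\}.
\]
These sets decrease, and $\mathcal C_0=\Sc$. Let $\bm P_i$ be the coordinate projection onto $\mathcal C_i$, and put $R_i=\|\bm P_i\bu\|$ and $N=|\mathcal C_k|$. Thus $R_{-1}=R_0=1$.

\begin{lemma}[Approximate integration by parts]\label{lem:ibp}
Let $0\le i\le k$. Let $\ba,\bb:\R^n\to\R^n$ be $C^1$ maps whose values are supported on $\mathcal C_i$ and have norm at most $2$. Suppose that their Jacobians are $\bm J_a=\bm\Lambda_a+\bm E_a$ and $\bm J_b=\bm\Lambda_b+\bm E_b$, where $\bm\Lambda_a,\bm\Lambda_b$ are diagonal, and that $\|\bm\Lambda\|+\|\bm E\|_*\le\varrho(\bu)$ for both. Then, with all maps evaluated at $\bu$,
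\[
\big|\E[\langle\bb,\bu\rangle\tr\bm\Lambda_a-\langle\ba,\bu\rangle\tr\bm\Lambda_b]\big|
\le16D_i\,\E[\varrho R_{i-1}]+4q_{D_i}.
\]
\end{lemma}

\begin{proof}
Use the weights $\kappa$ for $D_i$. For $j,l\in\mathcal C_i$, the matrix
\[
\bm\Omega=\sum_t\kappa_t(\bm e_{j+t}\bm e_{l+t}^\top-\bm e_{l+t}\bm e_{j+t}^\top)
\]
is supported on $\Sc\times\Sc$. By Assumption~\ref{as:design}(iii), $\bm\Omega\bS-\bS\bm\Omega$ and $\bm\Omega\tilde\bS-\tilde\bS\bm\Omega$ agree on $[n]^2$. Therefore
\[
\tfrac12\tr\big((\bm\Omega\bS-\bS\bm\Omega)\bm\Xi\big)
=\sum_t\kappa_t(\bm\Xi\tilde\bS-\tilde\bS\bm\Xi)_{j+t,l+t}=(\bm Q_{D_i})_{jl}.
\]
Apply Lemma~\ref{lem:rot} with $\varphi=a_jb_l$ and sum over $j,l$. The product rule gives
\begin{multline*}
\E[\ba^\top\bm Q_{D_i}\bb]=\sum_t\kappa_t\,\E\Big[
\langle\bT^t\bb,\bu\rangle\tr(\bm J_a\bT^t)-\langle\bT^t\ba,\bu\rangle\tr(\bm J_b\bT^t)\\
+\langle\bu,\bT^t\bm J_b\bT^t\ba\rangle-\langle\bu,\bT^t\bm J_a\bT^t\bb\rangle\Big].
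\end{multline*}
A diagonal matrix $\bm\Lambda$ has $\tr(\bm\Lambda\bT^t)=0$ for $t\ne0$. Since $\kappa_0=1$, the diagonal parts of the two traces give exactly the expression in the lemma. Four terms remain for each $t$. In each of them, $\bu$ is paired with a vector supported on $\mathcal C_{i-1}$, so each is at most $2\varrho R_{i-1}$ in absolute value. Now use $\sum_t\kappa_t\le2D_i$ and Lemma~\ref{lem:Q}.
\end{proof}

For $\epsilon>0$, put $R_{i,\epsilon}=(R_i^2+\epsilon^2)^{1/2}$ and $\bm n_i=\bm P_i\bu/R_{i,\epsilon}$. As a function of $\bu$, the vector $\bm n_i$ has Jacobian $(\bm P_i-\bm n_i\bm n_i^\top)/R_{i,\epsilon}$.

\begin{lemma}[Mass near the boundary]\label{lem:mass}
If $N\ge128D$, then $R_k>0$ almost surely and $\E[R_{k-1}/R_k]\le4(n+4q_D)/N$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:ibp} at level $i$, with $\ba=\bm n_k$, $\bb=\bm n_i$, $\bm\Lambda_a=\bm P_k/R_{k,\epsilon}$, $\bm\Lambda_b=\bm P_i/R_{i,\epsilon}$ and $\varrho=2/R_{k,\epsilon}$. Since $\langle\ba,\bu\rangle\tr\bm\Lambda_b\le n$ and $32D_i\le N/4$,
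\begin{equation}\label{eq:rec}
\E\frac{R_i^2}{R_{i,\epsilon}R_{k,\epsilon}}\le\frac{n+4q_{D_i}}N+\frac14\,\E\frac{R_{i-1}}{R_{k,\epsilon}}.
\end{equation}
Write $e_i=\E[R_i/R_k]$ and $c_i=(n+4q_{D_i})/N$. For $i=0$, move the last term of \eqref{eq:rec} to the left and let $\epsilon\downarrow0$. This gives $e_{-1}=e_0\le4c_0/3$, so $R_k>0$ almost surely. For $i\ge1$, monotone convergence gives $e_i\le c_i+e_{i-1}/4$. The definition of $q_D$ shows that $c_{i-1}\le2c_i$. Hence $e_i\le2c_i$ by induction, and $e_{k-1}\le4c_k$.
\end{proof}

\begin{lemma}[Stein bound]\label{lem:stein}
Suppose $N\ge128D$, and put $z_j=\sqrt Nu_j/R_k$. Let $h\in C^1(\R)$ satisfy $\int h\,d\Phi=0$, $|h|\le1$ and $|h'|\le J$, where $J\ge1$. Then every deterministic $I\subset\mathcal C_k$ satisfies
\[
\E\Big(\sum_{j\in I}h(z_j)\Big)^2\le C\big(JD(n+q_D)+nq_D\big).
\]
\end{lemma}

\begin{proof}
The equation $f'(x)-xf(x)=h(x)$ has a $C^1$ solution with $|f|,|f'|\le2$ \cite[Lemma 2.4]{CGS}. For the moment, define $z_j$ with $R_{k,\epsilon}$ in place of $R_k$. Let $\bm f,\bm f',\bm h'$ have entries $f(z_j),f'(z_j),h'(z_j)$ on $I$ and zero elsewhere. Put
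\[
H=\frac1N\sum_{j\in I}h(z_j),\qquad \ba=\frac{H\bm f}{\sqrt N},\qquad \bb=\bm n_k .
\]
Then $\|\ba\|\le2$ and
\[
\bm J_a=\Big(H\operatorname{diag}(\bm f')+\frac{\bm f\bm h'^\top}{N}\Big)\frac{\bm P_k-\bb\bb^\top}{R_{k,\epsilon}}.
\]
Lemma~\ref{lem:ibp} applies at level $k$, with $\bm\Lambda_a=H\operatorname{diag}(\bm f')/R_{k,\epsilon}$, $\bm\Lambda_b=\bm P_k/R_{k,\epsilon}$ and $\varrho=6J/R_{k,\epsilon}$. Its integrand is
\[
H\sum_{j\in I}\Big(\frac{R_k^2}{R_{k,\epsilon}^2}f'(z_j)-z_jf(z_j)\Big),
\]
which converges boundedly to $NH^2$ as $\epsilon\downarrow0$. Thus $N\,\E H^2\le96JD\,\E[R_{k-1}/R_k]+4q_D$. Multiply by $N$ and use Lemma~\ref{lem:mass}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Write $\vartheta=\vartheta_w$. We may assume that $\vartheta\le1$. Let $D$ be the largest power of two not exceeding $\min(1+w/4,\,n\vartheta^{1/3})$. Then $\ell d_D/n\le C\vartheta^{2/3}$, and \eqref{eq:ell} gives
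\[
\frac Dn\le\vartheta^{1/3},\qquad
\frac{q_D}n\le C\Big(\sqrt{\ell d_D/n}+\ell d_D/n\Big)\le C\vartheta^{1/3}.
\]
Since $\sum_{i\le k}(2D_i-2)\le4(D-1)\le w$, every index in $\Sc_w\setminus\mathcal C_k$ lies within $4D$ of an end of $[n]$. There are at most $8D$ such indices. If $N<128D$, then $|\Sc_w|\le136n\vartheta^{1/3}$, and the theorem holds with $\sigma=1$.

Otherwise put $\sigma=\|\bm P_k\bxi\|/\sqrt N$. On $\mathcal E$, we have $\sigma>0$ almost surely and $z_j=\xi_j/\sigma$. At a cost of $8D$, we may assume that $I\subset\mathcal C_k$.

Let $J=\lceil3\vartheta^{-1/12}\rceil$ and $x_i=\Phi^{-1}(i/J)$. Consecutive quantiles are at least $2/J$ apart. For $1\le i\le J-2$, choose a nonincreasing $C^1$ function $\chi_i$ that falls from $1$ to $0$ on $[x_i,x_{i+1}]$ and has $|\chi_i'|\le J$. Each indicator $\one_{(-\infty,x]}$ lies between two of the functions $0,\chi_1,\dots,\chi_{J-2},1$ whose Gaussian means differ by at most $3/J$. Apply Lemma~\ref{lem:stein} to $h_i=\chi_i-\int\chi_i\,d\Phi$. The expectation in the theorem is then at most
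\[
\frac{3n}J+\Big(\sum_i\E\Big(\sum_{j\in I}h_i(z_j)\Big)^2\Big)^{1/2}
\le\frac{3n}J+CJn\vartheta^{1/6}\le Cn\vartheta^{1/12}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:FDR}}
Let $V_w^+(u)$ and $V_w^-(u)$ count the $j\in\Sc_w$ with $M_j>u$ and $M_j<-u$, respectively. Put $\Delta_w=\sup_{u\ge0}|V_w^+(u)-V_w^-(u)|$. The next proof adapts the monotone grid argument of \cite[Appendix A.3]{Sawaya}.

\begin{lemma}\label{lem:balance}
We have $\E\Delta_w\le Cn\vartheta_w^{1/24}$.
\end{lemma}

\begin{proof}
Assume $\vartheta_w\le1$ and put $J=\lceil\vartheta_w^{-1/24}\rceil\le n$. Condition on the first fit, and take $\sigma$ and $\mathcal E$ from Theorem~\ref{thm:normal} for the second. Off $\mathcal E$ we have $\Delta_w=0$. On $\mathcal E$ put $z_j=\xi_{j2}/\sigma$.

Order the indices $j\in\Sc_w$ with $\xi_{j1}>0$ by increasing $\xi_{j1}$. Divide them into consecutive groups $I_1,\dots,I_J$ of size at most $\lceil n/J\rceil$. Let $\delta_a$ be the supremum in Theorem~\ref{thm:normal} for $I_a$.

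Fix $u\ge0$. The set $\{x>0:\psi(\xi_{j1},\sigma x)>u\}$ is a possibly empty half-line. Its left endpoint $t_j\in[0,\infty]$ is nonincreasing along our ordering. Choose $\infty\ge s_0\ge\dots\ge s_J\ge0$ with $t_j\in[s_a,s_{a-1}]$ for $j\in I_a$. For such $j$,
\[
z_j>s_{a-1}\ \Longrightarrow\ M_j>u\ \Longrightarrow\ z_j\ge s_a,
\]
and the same implications hold with $(-z_j,-M_j)$ in place of $(z_j,M_j)$. Hence the positive count and the negative count in $I_a$ both lie in
\[
\big[\,|I_a|(1-\Phi(s_{a-1}))-\delta_a,\ |I_a|(1-\Phi(s_a))+\delta_a\,\big].
\]
Summing the lengths of these intervals bounds the imbalance by $\lceil n/J\rceil+2\sum_a\delta_a$, which does not depend on $u$. The indices with $\xi_{j1}<0$ are treated in the same way, and those with $\xi_{j1}=0$ contribute nothing. Theorem~\ref{thm:normal} gives $\E\Delta_w\le Cn(1/J+J\vartheta_w^{1/12})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:FDR}]
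(a) The definition of $\tau_\alpha$ gives $V_w^-(\tau_\alpha)\le\alpha(|\hat S|\vee1)$. Therefore
\begin{equation}\label{eq:FDP}
\FDP_w\le\alpha+\frac{\Delta_w}{|\hat S|\vee1}.
\end{equation}
Use this on $\{|\hat S|\ge k\}$, and use $\FDP_w\le\one\{\hat S\ne\emptyset\}$ elsewhere.

(b) Let $\epsilon=(1+\ell(r+\log n))/n$, which we may assume is at most one. Take $w=\lfloor\sqrt{\ell n/r}\rfloor$. Then $\vartheta_w\le2\sqrt\epsilon$ and $|\Sc\setminus\Sc_w|\le2rw\le2n\sqrt\epsilon$. Hence $\E\Delta_0\le Cn\epsilon^{1/48}$. Now argue as in (a), with $w=0$ in \eqref{eq:FDP}.

(c) The last bound gives $\Delta_0=o_{\mathsf p}(n)$. Under Assumption~\ref{as:signal}(i), the claims follow from \eqref{eq:FDP} and $\FDP\le1$. It remains to show that (ii) implies (i). Put $K=\lfloor cn\rfloor$ and evaluate all counts at $u_*$. On the event in (ii), we have $V_0^++V_0^-\le(1-\theta)K$, and so
\[
V_0^-+S^--\alpha(V_0^++S^+)
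\le\Big(\frac{(1-\alpha)(1-\theta)}2-(\alpha\rho-(1-\rho))\theta\Big)K+\Delta_0 .
\]
By \eqref{eq:feas}, the right side is negative with probability tending to one. In that case $\tau_\alpha\le u_*$ and $|\hat S|\ge\rho\theta K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}\label{app:fail}
Constants may now depend on $(\gamma_h)$, and the auxiliary symbols of the preceding subsections are reused. Put $\bH=\bX^\top\bX/m$. The first lemma shows that $\bH$ resolves the spectrum of $\bS$ on all scales much larger than $n/m$. Its proof uses Gaussian integration by parts and the Poincar\'e inequality, as in \cite{PS}.

\begin{lemma}\label{lem:resolvent}
Let $\mathcal I\subset(0,\infty)$ be a fixed compact interval of positive length. Suppose that $1/n\le\eta\le1$ and $m\eta/n\to\infty$. There is a deterministic sequence $\lambda_0=\lambda_0(n)\in\mathcal I$ such that, for every continuous $\chi$ vanishing at infinity,
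\[
\sup_{\|\bb\|=1}\E\Big\|\chi\Big(\frac{\bH-\lambda_0}\eta\Big)\bb-\chi\Big(\frac{\bS-\lambda_0}\eta\Big)\bb\Big\|^2\to0 .
\]
The convergence is uniform over families of $\chi$ that are compact in the supremum norm.
\end{lemma}

\begin{proof}
Consider the function $x\mapsto n^{-1}\E\tr(\bH-x-\mathrm i\eta)^{-1}$. Its imaginary part is $\pi$ times a probability density, and its real part is, up to sign, the Hilbert transform of its imaginary part. By Markov's inequality and the weak $(1,1)$ bound for the Hilbert transform \cite{Stein}, its modulus exceeds $t$ on a set of Lebesgue measure at most $C/t$. We can therefore choose $\lambda_0\in\mathcal I$ such that
\[
|\E\tr\bR|\le Cn,\qquad\text{where }\bR=(\bH-z)^{-1},\quad z=\lambda_0+\mathrm i\eta .
\]
The Gaussian Poincar\'e inequality and the bound $\lambda/|\lambda-z|^2\le C/\eta^2$ for $\lambda\ge0$ give
\[
\operatorname{Var}(\tr\bR)\le\frac{4\|\bS\|}m\E\tr\big(\bH(\bR^*\bR)^2\big)
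\le\frac{C\,\E\operatorname{Im}\tr\bR}{m\eta^3}\le\frac{Cn}{m\eta^3}\le Cn^2 .
\]
Since $\bH\bR=\bm I+z\bR$, it follows that $\E|\tr(\bH\bR)|\le Cn$. Gaussian integration by parts in each row of $\bX$ gives
\[
\E[(\bH-\bS)\bR]=-\frac1m\bS\,\E\big[\bR\bH\bR+\tr(\bH\bR)\bR\big].
\]
Put $\bR_0=(\bS-z)^{-1}$. From $\bR-\bR_0=-\bR_0(\bH-\bS)\bR$ we obtain
\[
\eta\|\E\bR-\bR_0\|\le\frac Cm\Big(\frac1{\eta^2}+\frac n\eta\Big)\le\frac{Cn}{m\eta}\to0 .
\]
For a complex unit vector $\bb$,
\[
\|\bR\bb-\bR_0\bb\|^2=\eta^{-1}\operatorname{Im}\big(\bb^*(\bR-\bR_0)\bb\big)-2\operatorname{Re}\big(\bb^*\bR_0^*(\bR-\bR_0)\bb\big).
\]
Thus $\E\|\eta(\bR-\bR_0)\bb\|^2\le3\eta\|\E\bR-\bR_0\|$. This proves the claim for $\chi(x)=(x-\mathrm i)^{-1}$, and by conjugation for $(x+\mathrm i)^{-1}$. It extends to products of these functions by telescoping, with the deterministic factors kept on the right. By the Stone--Weierstrass theorem, the linear span of these products is dense in $C_0(\R)$. Both assertions follow by uniform approximation.
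\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
\emph{Step 1: The signal.}
The hypotheses imply $m/n\to\infty$. Put $k=\min(r_n-1,\lceil n\sqrt{n/m}\,\rceil)$, so that $k=o(n)$ and $km/n^2\to\infty$. Fix $B>\max(3,1/\delta)$ and a constant $K\ge4(B+1)$, to be chosen in Step 3. Set $L=n/(Kk)$. Then $L\to\infty$ and $m/(nL)\to\infty$.

The function $s$ is $C^1$ and not constant. Hence there is a compact interval $\mathcal J$ of positive length on which $s'\ne0$ and $s>\frac12\max s$. Apply Lemma~\ref{lem:resolvent} with $\mathcal I=s(\mathcal J)$ and $\eta=1/L$. Choose $\omega\in\mathcal J$ with $s(\omega)=\lambda_0$, and put $v=s'(\omega)$. Then $|v|$ is bounded away from zero and infinity.

Averaging over a uniform phase shows that some $\phi$ satisfies $\sum_{j\le n}|\cos(\omega j+\phi)|^{-1/2}\le Cn$. None of these cosines vanishes, and
\begin{equation}\label{eq:cos}
\#\{j\in[n]:|\cos(\omega j+\phi)|\le t\}\le Cn\sqrt t\qquad(t>0).
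\end{equation}
Fix a smooth $a_0:\R\to[0,1]$ that is positive exactly on $(-1/2,1/2)$. With centers $x_i=(i-\frac12)KL$, define
\[
a(x)=\sum_{i=1}^ka_0\Big(\frac{x-x_i}L\Big),\qquad \beta_j=a(j)\cos(\omega j+\phi).
\]
The support $S$ of $\bm\beta$ has size $(1+o(1))n/K$, and there are $k+1\le r_n$ null runs. By \eqref{eq:cos} and the choice of $a_0$,
\begin{equation}\label{eq:small}
\lim_{t\downarrow0}\limsup_{n\to\infty}n^{-1}\#\{j\in S:|\beta_j|\le t\}=0 .
\end{equation}

\emph{Step 2: The training schedule.}
By \eqref{eq:KL}, $\|\bH-\bS\|\to0$ in probability. The choice of $\mathcal J$ then gives a constant $d<1$ such that, with probability tending to one, every eigenvalue $\lambda$ of $\bH$ satisfies $|\lambda/\lambda_0-1|\le d$. Fix $\varkappa>0$ with $d^2/2<\varkappa^2<1/2$, and put $\nu=\varkappa^2/(1-\varkappa^2)<1$.

Normalize the loss as $\|\bm y-\bX\bm w\|^2/(2m)$ and use the learning rates $1/(\lambda_0(1\pm\varkappa))$. Two updates multiply $\bm w-\bm\beta$ by $-\nu P(\bH)$, where
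\[
P(\lambda)=1-\frac{(\lambda-\lambda_0)^2}{\varkappa^2\lambda_0^2}.
\]
Let $p$ be the smallest even integer with $p\ge\varkappa^2\lambda_0^2L^2/(2v^2)$, and make $2p$ updates. Then $\bxi=m\bm w$ with $\bm w=\bm\beta-\nu^pP(\bH)^p\bm\beta$. We drop the factor $m$, which does not affect the selection.

As $p\to\infty$, we have $(1-x)^p-e^{-px}\to0$ uniformly on $[0,d^2/\varkappa^2]\subset[0,2)$. Hence $P(\bH)^p$ differs from $\exp(-L^2(\bH-\lambda_0)^2/(2v^2))$ by $o_{\mathsf p}(1)$ in norm. Since $\|\bm\beta\|\le\sqrt n$, Lemma~\ref{lem:resolvent} gives, for each block,
\begin{equation}\label{eq:fit}
\bxi=\bm\beta-\nu^p(\bm\mu+\bm e),\qquad\|\bm e\|=o_{\mathsf p}(\sqrt n),\qquad
\bm\mu=\exp\Big(-\frac{L^2(\bS-\lambda_0)^2}{2v^2}\Big)\bm\beta .
\end{equation}
The vector $\bm\mu$ is deterministic, so it is the same for both blocks.

\emph{Step 3: The vector $\bm\mu$ extends far into the null set.}
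Put $\bm D=L(\bS-\lambda_0)/v$. For $|t|\le K/4$, define $b_j(t)=a(j+tL)e^{\mathrm i(\omega j+\phi)}$. This sequence vanishes outside $[n]$. We have $\sum_hh\gamma_he^{\mathrm ih\omega}=-\mathrm iv$ and
\[
|a(x+h)-a(x)-ha'(x)|\le C\frac{|h|}L\min\Big(\frac{|h|}L,1\Big).
\]
By \eqref{eq:short} and dominated convergence, every entry of $\mathrm i\bm D\bb(t)-\bb'(t)$ is $o(1)$, uniformly in $j\in[n]$ and $t$. Since $e^{\mathrm it\bm D}$ is unitary, integration gives
\[
\sup_{|t|\le K/4}\|e^{\mathrm it\bm D}\bb(0)-\bb(t)\|=o(\sqrt n).
\]
For $\zeta\sim\mathcal N(0,1)$ we have $\bm\mu=\operatorname{Re}\E[e^{\mathrm i\zeta\bm D}\bb(0)]$. Consequently
\[
\mu_j=\E\big[a(j+\zeta L)\one\{|\zeta|\le K/4\}\big]\cos(\omega j+\phi)+\tilde e_j,\qquad
\|\tilde{\bm e}\|\le\big(2e^{-K^2/32}+o(1)\big)\sqrt n .
\]
There are $(2B+o(1))n/K$ indices within $BL$ of a center. For each of them, the expectation above is at least $a_B=\min_{|x|\le B}\E a_0(x+\zeta)>0$, which does not depend on $K$.

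Discard the indices with $|\cos(\omega j+\phi)|\le K^{-4}$ or $|\tilde e_j|>a_BK^{-4}/2$. By \eqref{eq:cos}, their number is at most
\[
Cn\big(K^{-2}+a_B^{-2}K^8e^{-K^2/16}\big)+o(n).
\]
Fix $K$ so large that this is eventually below $n/K$, and put $t_0=a_BK^{-4}/4$. After also discarding $S$, we are left, for large $n$, with at least $Bn/K$ null indices satisfying $|\mu_j|\ge2t_0$.

\emph{Step 4: The selected set.}
Let $u_0=\nu^pt_0$. By \eqref{eq:fit}, all but $o_{\mathsf p}(n)$ of these null indices have $M_j>u_0$. A null index with $M_j<-u_0$ requires the errors $e_j$ of the two blocks to differ by more than $2t_0$, so there are $o_{\mathsf p}(n)$ of those. Moreover, \eqref{eq:fit} gives $\|\bxi-\bm\beta\|=o_{\mathsf p}(\sqrt n)$ for both blocks. By \eqref{eq:small}, only $o_{\mathsf p}(n)$ indices in $S$ have $M_j<0$.

Thus $\tau_\alpha\le u_0$ with probability tending to one, and $|\hat S\cap\Sc|\ge Bn/K-o_{\mathsf p}(n)$. This proves Assumption~\ref{as:signal}(i) and the bound
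\[
\FDP\ge\frac B{B+1}-o_{\mathsf p}(1),\qquad\text{where }\frac B{B+1}>1-\delta .
\]

\emph{Step 5: The remaining assumptions.}
Assumptions~\ref{as:design}--\ref{as:split} hold by construction. For Assumption~\ref{as:signal}(ii), we first show that the $|M_j|$ are almost surely distinct. Each $\xi_j$ is a polynomial in $\bX$ that vanishes when column $j$ is zero. For $i\ne j$, the term of lowest degree in $\xi_i$ is a positive multiple of $(\bH\bm\beta)_i$. Since $|S|\ge2$, this term is not identically zero on the designs whose column $j$ is zero. So $\xi_i^2-\xi_j^2$ is a nonzero polynomial, and the same is true when the two coordinates come from different blocks. Ties therefore have probability zero.

By \eqref{eq:small}, there are constants $c,t_1>0$ such that, for large $n$, at least $2cn$ indices have $|\beta_j|>2t_1$. Since $\|\bxi-\bm\beta\|=o_{\mathsf p}(\sqrt n)$, we have $u_*>t_1$ with probability tending to one, and only $o_{\mathsf p}(n)$ null indices have $|M_j|>t_1$. Hence $S^\pm(u_*)=\lfloor cn\rfloor-o_{\mathsf p}(n)$, while $S^-(0)=o_{\mathsf p}(n)$ by Step 4. The event in (ii) thus has probability tending to one for all $\theta,\rho<1$. Taking both close to one ensures \eqref{eq:feas}.
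\end{proof}

\end{document}
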